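# Multicalibration Boosting with Dynamic Buckets: Stopping Time, Divergence, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration boosting (MCBoost) recomputes its prediction buckets after every update. Its standard analysis allows $O(\alpha^{-2})$ rounds at tolerance $\alpha$, however small the audit class, and does not show that the predictors converge. We determine what happens in the smallest nontrivial case: squared loss, exact line search, no groups, and two buckets separated at a point $\theta$. The answer depends on how $|\mathbb EY-\theta|$ compares with $D$, the mean absolute deviation of the regression function about its median. If $|\mathbb EY-\theta|>D$, then from every bounded initial predictor the path converges and the algorithm stops within $O(\alpha^{-1})$ rounds. If $|\mathbb EY-\theta|<D$ and the covariates are atomless, then some initial predictors require $\Omega(\alpha^{-2})$ rounds, and others generate a path with no limit, even weakly. Both orders are sharp. For binary outcomes split at $1/2$, the worst-case transition occurs at base rates $1/4$ and $3/4$. The negative results extend to any number of buckets.

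## 1 Introduction

Multicalibration (Hébert-Johnson et al., 2018) requires residuals to have mean near zero on every cell formed by a group and a range of predicted values. It is usually obtained by boosting: find the most biased cell, shift its predictions, and repeat (Kim et al., 2019; Globus-Harris et al., 2023). Each round lowers the squared error by more than $\alpha^2$, so the procedure stops after $O(\alpha^{-2})$ rounds.

Ye and Li (2026) give a finer theory. They identify the limit of MCBoost as a Bregman projection and prove a geometric rate for squared loss. Their limit theorem assumes that the path is Cauchy. Both results assume a weak-learner edge relative to the cumulative span of all audit directions. Their algorithm allows *static* buckets, defined by the initial predictor, and *dynamic* buckets, defined by the current one.

With two static buckets and a constant auditor, these assumptions are harmless, because the algorithm finishes in two rounds. With two dynamic buckets, the auditor still has only two directions in any round. However, each update can push points across the boundary and so change both directions. We ask how long this simplest dynamic procedure can run, and whether it must have a limit.

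### 1.1 This paper

Write $f^*(X)=\mathbb E[Y\mid X]$, let $\theta$ be the bucket boundary, and put
$$
\mu=|\mathbb EY-\theta|,\qquad D=\min_{c\in\mathbb R}\mathbb E|f^*(X)-c|.
$$
We answer both questions for every distribution with atomless covariates and $\mu\ne D$.

**I. Convergence and faster stopping when $\mu>D$.** Every path from a bounded initial predictor converges in $L_1$ and stops within $O(\alpha^{-1})$ rounds. No edge or Cauchy condition is needed, and the order is sharp.

**II. Tightness of the classical bound when $\mu<D$.** For each such distribution, some finitely valued initial predictor forces $\Omega(\alpha^{-2})$ rounds. Two buckets and no groups therefore attain the iteration bound that holds for arbitrary audit classes.

**III. Divergence when $\mu<D$.** For each such distribution, some initial predictor makes the predictions oscillate forever on most of the population, although the risk decreases and the violations tend to zero.

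**IV. More buckets.** Results II and III hold for any number of buckets, provided the boundary nearest to $\mathbb EY$ is unique and lies at distance less than $D$.

Section 2 defines the procedure and gives a motivating example. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

### 1.2 Related work

Besides Ye and Li (2026), the closest work is Haimovich et al. (2026). They ask whether the predictors converge in a related scheme that refits all weak learners at once. They show that successive differences vanish, and obtain a linear rate when the learners depend smoothly enough on the predictions. Globus-Harris and Livni Navon (2026) bound the rounds of feature-augmented boosting through the decrease in risk. Casacuberta et al. (2026) prove tight round bounds for a different algorithm, built on a multiaccuracy oracle. Collina et al. (2026) determine the sample complexity of multicalibration. We know of no earlier sharp iteration bound or convergence threshold for a fixed number of dynamic buckets.

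For a fixed dictionary, greedy least squares converges in norm (Jones, 1987). Products of orthogonal projections can diverge when their order is chosen adversarially (Kopecká and Müller, 2014, following Paszkiewicz). Here the greedy rule dictates the order. Wang (2026) gives an AdaBoost trajectory that approaches no finite cycle.

A bucket update is an interval translation in the sense of Boshernitzan and Kornfeld (1995). We borrow two standard devices: encoding an itinerary in the digits of an initial condition (as in Moore, 1990), and removing randomization through Lyapunov's convexity theorem (Dvoretzky et al., 1951).

## 2 The bucketized MCBoost procedure

Let $Y\in L_2$. At round $t$, the buckets are $S_t^+=\{f_t>\theta\}$ and $S_t^-=\{f_t\le\theta\}$. The violation of a bucket $S$ is
$$
|\mathbb E[(Y-f_t)\mathbf 1_S]|\big/\sqrt{\mathbb P(S)},
$$
taken to be zero when $\mathbb P(S)=0$. Let $S_t$ be a bucket of positive probability with the largest violation, and call that violation $\Delta_t$. Ties are broken arbitrarily. The update is
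$$
f_{t+1}=f_t+d_t\mathbf 1_{S_t},\qquad d_t=\mathbb E[Y-f_t\mid S_t].
$$
This is the population form of Algorithm 2 of Ye and Li (2026), with a constant auditor on each bucket, local updates, their line-search step, and no projection. The definition for more buckets is the same.

We regard the path as infinite and define the stopping time $B_\alpha(f_0)=\min\{t:\Delta_t\le\alpha\}$. Each step satisfies
$$
\|f^*-f_t\|_2^2-\|f^*-f_{t+1}\|_2^2=\mathbb P(S_t)d_t^2=\Delta_t^2. \tag{1}
$$
Hence $\Delta_t\to0$ and $B_\alpha\le\|f^*-f_0\|_2^2/\alpha^2$.

### 2.1 A motivating example: two buckets can be slow

Suppose $\mathbb P_X$ is atomless, $\theta=0$, and $\mathbb EY=-\mu<0$. For $v=2\alpha\le\mu/4$, set $n=\lfloor\mu/(4v)\rfloor$ and $m=v/(\mu+v/2)$. Lemma 1 in Appendix B provides disjoint sets $C_0,\dots,C_{n-1}$, each with probability $m$ and mean outcome $-\mu$. Let $f_0=(1/2-k)v$ on $C_k$. Elsewhere, let $f_0$ be the constant that makes $\mathbb Ef_0=-\mu$. Since $nm\le1/4$, this constant lies in $[-2\mu,-\mu]$.

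At round $2k$, the upper bucket is $C_k$, and the two residual integrals are $-v$ and $v$. The upper bucket is lighter, so it is selected and moved to $-\mu$. At round $2k+1$, the whole population moves up by $v$, which brings $C_{k+1}$ across the boundary. Every violation is at least $v>\alpha$, so
$$
B_\alpha\ge2\lfloor\mu/(8\alpha)\rfloor. \tag{2}
$$

## 3 Stopping time and limiting behavior

The bottom and top halves of the population, ranked by $f^*$, have mean outcomes $\mathbb EY-D$ and $\mathbb EY+D$. Our results depend on whether $\theta$ lies between these numbers.

### 3.1 A boundary far from the mean

**Theorem 1 (Convergence and fast stopping).** *Suppose $\mu>D$ and $f_0$ is bounded. Then $f_t$ converges in $L_1$, and $B_\alpha(f_0)\le C/\alpha$ for all $\alpha\in(0,1]$. The constant depends only on a lower bound for $\mu-D$ and upper bounds for $\|f_0-\theta\|_\infty$ and $\|f^*-\theta\|_2$.*

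In this regime, one of the buckets cannot be nearly calibrated while holding half the population. The selection rule then forces the other bucket to have bounded total movement, and this in turn limits the number of updates to the lighter bucket.

### 3.2 A boundary near the mean

In the next two theorems, $\mathbb P_X$ is atomless, $\mu<D$, and $\mathcal N$ is any neighborhood of the set $\{\theta,\ 2\mathbb EY-\theta\}$.

**Theorem 2 (Slow stopping).** *There is $c>0$ such that, for all sufficiently small $\alpha$, some finitely valued $f_0$ has $B_\alpha(f_0)\ge c\alpha^{-2}$. For all $t<c\alpha^{-2}$, the predictions lie in $\mathcal N\setminus\{\theta\}$, no tie occurs, and even the unnormalized violation $|\mathbb E[(Y-f_t)\mathbf 1_{S_t}]|$ exceeds $\alpha$.*

**Theorem 3 (Divergence).** *There are $\tau>0$ and $f_0$ such that all predictions lie in $\mathcal N$, no tie occurs, and*
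$$
\mathbb P\Big(\limsup_t f_t(X)-\liminf_t f_t(X)\ge\tau\Big)\ge\tfrac78 .
$$
*The path converges neither in probability nor weakly in $L_2$.*

The data distribution is given, and only $f_0$ is constructed. When $\mathbb EY=\theta$, both theorems apply to every nonconstant regression function, with $f_0$ uniformly as close to the constant $\theta$ as desired.

Both constructions keep part of the population within a few step lengths of the boundary. The low-order digits of $f_0$ decide which of these points cross in each round, and thereby determine the next residuals. The majority of the population passes repeatedly from one bucket to the other, which is the behavior that $\mu>D$ excludes.

### 3.3 The threshold and its implications

**Corollary 1.** *Suppose $\mathbb P_X$ is atomless and fix $\Gamma\ge2\max(\mu,D)$. As $\alpha\to0$,*
$$
\sup_{\|f_0-\theta\|_\infty\le\Gamma}B_\alpha(f_0)=
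\begin{cases}\Theta(\alpha^{-1}),&\mu>D,\\ \Theta(\alpha^{-2}),&\mu<D.\end{cases}
$$
*All these paths converge in the first case, and some diverge in the second.*

This follows from (1), (2) or its reflection, and Theorems 1–3.

For $Y\in[0,1]$, we have $D\le\min(\mathbb EY,1-\mathbb EY)$, with equality when $Y$ is a binary function of $X$. With $\theta=1/2$, every base rate outside $[1/4,3/4]$ therefore gives the first case. Every base rate in $(1/4,3/4)$ admits the second.

**Corollary 2.** *Consider any finite partition of the prediction range into intervals. Suppose $\mathbb P_X$ is atomless, the boundary $\theta$ nearest to $\mathbb EY$ is unique, and $|\mathbb EY-\theta|<D$. Then Theorems 2 and 3 hold for that partition.*

Indeed, the closed segment joining $\theta$ and $2\mathbb EY-\theta$ contains no other boundary. For small $\mathcal N$, only the two buckets adjacent to $\theta$ are occupied.

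**Remark 1 (Edge and projection conditions).** For squared loss, the edge condition of Ye and Li makes $\Delta_t=\|f_{t+1}-f_t\|_2$ decay geometrically. It must therefore fail on the path of Theorem 3, even though the edge relative to the two *current* buckets is always at least $1/\sqrt2$. Clipping does not help. If $Y\in[0,1]$, then $\mathcal N$ can be chosen inside $(0,1)$, and projection onto $[0,1]$ is never active.

**Remark 2 (Finite samples).** Theorem 1 allows atoms, so it applies to the empirical distribution when one sample serves for both fitting and validation. For outcomes and initial predictions in $[0,1]$ and $\theta=1/2$, a sample mean bounded away from $[1/4,3/4]$ gives $O(\alpha^{-1})$ rounds, uniformly in the sample size. The run in Theorem 2 rests on finitely many strict inequalities. For fixed $\alpha$, its lower bound therefore holds for the sample algorithm with probability tending to one.

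## 4 Discussion

A small audit class in each round does not by itself make MCBoost fast or convergent. With two buckets, the worst case is decided by the position of the boundary relative to the spread of the regression function. Refining the buckets brings a boundary closer to $\mathbb EY$, and so tends to place an informative problem in the slow regime.

The initial predictors in Theorems 2 and 3 use exponentially fine digits. These theorems limit guarantees that are uniform over black-box initial predictors, and do not describe typical runs. We leave open the critical case $\mu=D$, an analogue of Theorem 1 for more buckets, and the effects of shrinkage and rounding.

## Appendix A. Proof of Theorem 1

In all appendices, we translate and reflect so that $\theta=0$ and $\mathbb EY=-\mu$. No argument depends on which bucket contains the boundary point. For a real number $x$, write $x^\pm=\max(\pm x,0)$.

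Let $a_t$ and $b_t$ be the integrals of $Y-f_t$ over the upper and lower buckets. Put $\pi_t=\mathbb P(S_t^+)$ and $T_t=a_t+b_t=\mathbb EY-\mathbb Ef_t$. An upper step gives $T_{t+1}=b_t$, and a lower step gives $T_{t+1}=a_t$. Thus $|T_t|\le2\Delta_t$ and $|T_{t+1}|\le\Delta_t$. Set $R=\|f^*-f_0\|_2^2$ and $F=(\|f^*\|_2+\sqrt R)^2$, so that $\mathbb Ef_t^2\le F$.

If $a_t\ge0\ge b_t$, both corrections point away from the boundary. No point changes bucket, and the path is constant from round $t+2$. It suffices to treat the rounds before this happens, in which
$$
a_t<0\quad\text{or}\quad b_t>0. \tag{3}
$$

**Step 1: the upper bucket is light.** Put $\epsilon=(\mu-D)/16$ and $\eta=(\mu-D)/(8\mu)$. Call a round *regular* if $\Delta_t\le\epsilon$. By (1), at most $R/\epsilon^2$ rounds are not regular. If $c$ is a median of $f^*$, then
$$
a_t\le\mathbb E[f^*\mathbf 1_{S_t^+}]=-\pi_t\mu+\mathbb E[(f^*-c)(\mathbf 1_{S_t^+}-\pi_t)]\le-\pi_t\mu+\max(\pi_t,1-\pi_t)D .
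$$
For $\pi_t\ge1/2-\eta$, the right side is at most $-(\mu-D)/4$. Hence $\pi_t<1/2-\eta$ in every regular round.

**Step 2: the lower bucket has bounded total movement.** Let $v_t=d_t$ on lower steps and $v_t=0$ on upper steps. In a regular round,
$$
\eta^2|v_t|\le v_t/2-(T_{t+1}^--T_t^-). \tag{4}
$$
There are three cases.

- On an upper step, (3) gives $T_{t+1}^-=b_t^-\le T_t^-$.
- On a lower step with $v_t>0$, the selection rule gives $T_{t+1}^-\le|a_t|\le\sqrt{\pi_t(1-\pi_t)}\,v_t\le(1/2-\eta^2)v_t$.
- On a lower step with $v_t<0$, (3) gives $a_t<0$. Then $T_{t+1}^--T_t^-=-(1-\pi_t)|v_t|\le-(1/2+\eta)|v_t|$.

Summing (4) over any interval $[t_1,t_2)$ of regular rounds gives
$$
\eta^2\sum|v_t|\le\tfrac12\sum v_t+2\epsilon,\qquad\text{and hence}\qquad\sum v_t\ge-4\epsilon. \tag{5}
$$

Suppose $\sum v_t\ge H:=F/\mu$ on such an interval, and consider a point in the lower bucket at time $t_2$. If it was there throughout, then $f_{t_2}^-\le(f_{t_1}+H)^-\le f_{t_1}^2/(4H)$. Otherwise it last entered at an upper step $j$, and (5) gives $f_{t_2}^-\le|d_j|+4\epsilon$. Since $\mathbb E\max_j|d_j|\mathbf 1_{S_j}\le(\sum_j\Delta_j^2)^{1/2}$,
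$$
\mu-\epsilon\le\mathbb Ef_{t_2}^-\le\frac\mu4+4\epsilon+\Big(\sum_{t_1\le j<t_2}\Delta_j^2\Big)^{1/2}.
$$
The interval therefore lowers the squared error by at least $\mu^2/16$.

Regular steps have $|v_t|\le2\epsilon$. Cutting a regular interval each time the accumulated sum reaches $H$ shows that $\sum v_t\le(H+2\epsilon)(1+16R/\mu^2)$. By (5), there is a constant $C_1$ such that
$$
\sum|v_t|\le C_1\quad\text{on every interval of regular rounds.} \tag{6}
$$

**Step 3: counting rounds.** Before stopping, $|d_t|>\alpha$. Let $n_t^\pm$ be the least number of intervals of length at most $\alpha$ that cover the values of $f_t$ on $S_t^\pm$, up to a null set. A minimal cover can be taken disjoint, so after a shift at most one of its intervals straddles the boundary. Thus $n_t^++n_t^-$ grows by at most one per round, and
$$
n_t^+\le2\|f_0\|_\infty/\alpha+2+t .
$$
A lower step increases $n_t^+$ by at most $2|v_t|/\alpha$, because entering points land in $[0,|v_t|]$. An upper step does not increase $n_t^+$.

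If an upper step is followed by another, it must have moved positive mass out of the upper bucket. Otherwise $a_{t+1}$ would be zero. Suppose steps $t$ and $t+1$ both move mass out. Some interval of the minimal upper cover at time $t$ contains a value at most $|d_t|$. That interval lies strictly below $|d_t|+|d_{t+1}|$, so all its points leave, and $n_{t+2}^+\le n_t^+-1$. A run of $k$ upper steps therefore reduces $n_t^+$ by at least $k/2-1$.

By (6), a regular interval $[t_1,t_2)$ before stopping has at most $C_1/\alpha$ lower steps and $C_1/\alpha+1$ runs of upper steps. Its number of upper steps is at most
$$
2(n_{t_1}^++2C_1/\alpha)+2(C_1/\alpha+1).
$$
Hence $t_2\le3t_1+C_2/\alpha$. Iterating over at most $1+R/\epsilon^2$ maximal regular intervals gives $B_\alpha\le C/\alpha$.

**Step 4: convergence.** Eventually every round is regular, so $\sum_t|v_t|<\infty$. The sequence $f_t^-+\sum_{j<t}|v_j|$ is pointwise nondecreasing and bounded in $L_1$. Thus $f_t^-$ converges in $L_1$. Since $T_t\to0$, the numbers $\mathbb Ef_t^+$ also converge.

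Let $U_j$ be the sum of the upper shifts before time $j$. For $t<t'$, choose $t''\in[t,t']$ minimizing $U_j$, and put $g=(f_t+U_{t''}-U_t)^+$. Points with $g>0$ stay in the upper bucket throughout $[t,t']$. Consequently $f_t^+\ge g$ and $f_{t'}^+\ge g$.

A point that stays in the upper bucket throughout $[t,t'']$ has $f_{t''}=g$. Any other point in that bucket at time $t''$ last entered at some step $j\ge t$, at height at most $v_j$. Its net movement since then is $U_{t''}-U_{j+1}\le0$. Hence $f_{t''}^+\le g+\sup_{j\ge t}|v_j|$, and
$$
\|f_t^+-f_{t'}^+\|_1\le\mathbb Ef_t^++\mathbb Ef_{t'}^+-2\mathbb Ef_{t''}^++2\sup_{j\ge t}|v_j|\longrightarrow0 .\qquad\blacksquare
$$

## Appendix B. Realizing a prescribed boosting path

We first design the movement of the population in a model where a point landing on the boundary may choose its bucket. We then find outcome means for which MCBoost makes exactly these moves, after an arbitrarily small perturbation.

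### B.1 Prescribing conditional means

**Lemma 1.** *Suppose $\mathbb P_X$ is atomless. Let $P$ be a Borel law on a compact metric space, and let a measurable $\phi$ satisfy $\mathbb E_P\phi=\mathbb EY$ and $|\phi-\mathbb EY|\le D$. There is a measurable $\zeta(X)$ with law $P$ and $\mathbb E[Y\mid\zeta]=\phi(\zeta)$.*

*Proof.* Split the population at a median of $f^*$ into halves $H_\pm$, so that $\mathbb E[Y\mid H_\pm]=\mathbb EY\pm D$. By Lyapunov's convexity theorem, every measurable set splits into two parts with equal probabilities and equal integrals of $f^*$. Repeated splitting gives the binary digits of a variable $\xi$ that is uniform on each half and satisfies $\mathbb E[Y\mid\xi,H_\pm]=\mathbb EY\pm D$. On $H_\pm$, let $\zeta$ be a function of $\xi$ with law $\{1\pm(\phi-\mathbb EY)/D\}P$, where $0/0=0$. Bayes' rule gives both claims. $\blacksquare$

### B.2 Schedules and flows

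A *schedule* is a sequence of steps $(\sigma_t,e_t)\in\{+,-\}\times\mathbb R$ in which both signs occur infinitely often. A *state* $(x,\omega)$ consists of a position and a side, with $\omega x\ge0$. Step $t$ leaves states with $\omega\ne\sigma_t$ unchanged. It sends $(x,\sigma_t)$ to position $x+e_t$, where either side is allowed if that position is zero.

A *flow* assigns real amounts to finitely many initial states and to the subsequent allowed transitions, conserving the amount at each state and time. A *mass flow* $m$ is nonnegative with total one. We consider only mass flows with bounded positions. Let $\mathcal P$ be the set of laws on paths $(x_t,\omega_t)_{t\ge0}$ that give each initial state and transition the probability specified by $m$. This set is convex and weakly compact. It contains the Markov law of $m$.

Let $p_t$ be the mass on side $\sigma_t$ at time $t$. Assume $p_t\ge1/(2s)$ for a fixed positive integer $s$. For $r>0$, define $r_t=r(4s)^{-t}$ and
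$$
d_t=e_t-\sigma_t\frac{r_t}{p_t},\qquad
z_t=x_t+\sum_{i\ge t}\sigma_i\frac{r_i}{p_i}\mathbf 1\{\omega_i=\sigma_i\}.
$$
A path keeps its side until it is moved, so the first nonzero term of this series has sign $\omega_t$. That term dominates the rest, because $\sum_{k>i}r_k/p_k<r_i$. Therefore
$$
\operatorname{sign}z_t=\omega_t,\qquad z_{t+1}=z_t+d_t\mathbf 1\{\omega_t=\sigma_t\},\qquad|z_t-x_t|\le4sr_t. \tag{7}
$$
The mean $M_t=\mathbb E_Pz_t=\mathbb E_Px_t+\sum_{i\ge t}\sigma_ir_i$ is the same for every $P\in\mathcal P$, and $M_{t+1}=M_t+p_td_t$.

The outcome integral that we need on the upper side is
$$
\ell_t(P)=\sigma_t\mathbb E_P[z_{t+1};\ \omega_t=\sigma_t]=\mathbb E_Pz_t^++a_t,\qquad
a_t=\begin{cases}p_td_t,&\sigma_t=+,\\-M_{t+1},&\sigma_t=-.\end{cases} \tag{8}
$$

**Lemma 2.** *Suppose $\mathbb P_X$ is atomless, $n\le\infty$, and the following hold.*

*(a) $|M_{t+1}|<\sqrt{p_t(1-p_t)}\,|d_t|$ for $t<n$.*

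*(b) For each $P\in\mathcal P$ there is a flow $\lambda^P$, called the label flow, with total zero and with upper total $\ell_t(P)$ at each time $t<n$. Its entries are continuous in $P$, and $|\lambda^P|\le Cm$ entrywise for a constant $C$.*

*(c) Some initial state, called the lower anchor, keeps a negative position forever. Its mass $q\le1/2$ satisfies $\mu(1-q)/q<D$.*

*Let $\tau>0$ satisfy $2C\tau\le D-\mu(1-q)/q$. Then paths can be assigned measurably to covariates, with a law in $\mathcal P$, so that*
$$
f_t=\tau z_t-(\mu/q)\mathbf 1_{\text{lower anchor}}
$$
*is the MCBoost path for $n$ rounds. No tie occurs, and round $t$ shifts side $\sigma_t$ by $\tau d_t$.*

*Proof.* Let $P^\pm$ be the Markov laws of the mass flows $m\pm\lambda^P/(2C)$. These flows are at least $m/2$, so $P\mapsto(P^++P^-)/2$ is a continuous map from $\mathcal P$ to itself. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Fix such a $P$, and set $y=C\,d(P^+-P^-)/dP$. Then $|y|\le2C$, $\mathbb E_Py=0$, and $\mathbb E_P[y;\omega_t=+]=\ell_t$.

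By (7) and (8), the residual $y-z_t$ integrates to $p_td_t$ on side $\sigma_t$. On the other side, it integrates to $-M_t-p_td_t=-M_{t+1}$. Condition (a) says that side $\sigma_t$ has the strictly larger violation. Its mean residual is $d_t$.

Apply Lemma 1 to $\phi=\tau y-(\mu/q)\mathbf 1_{\text{lower anchor}}$, which has mean $-\mu$ and satisfies $|\phi+\mu|\le D$. Translating both the predictions and the outcomes of the lower anchor downward changes no bucket and no residual. $\blacksquare$

### B.3 Checking the hypotheses

Condition (a) holds if $M_{t+1}=0$ and $d_t\ne0$, provided both sides have positive mass. It also holds if $M_t=0$, $d_t\ne0$ and $p_t<1/2$.

Call a step a *branching* if mass lands on zero and is divided between the sides. At a branching, we divide the label in the unique way that makes the next upper total equal to $\ell_{t+1}$.

Call a step an *expansion* if $\sigma_te_t>0$. No path changes side in an expansion. Each of our expansions is followed by a step on the other side with $M_{t+2}=0$. The first expression in (8) then gives $\ell_t-\ell_{t+1}=\sigma_tM_{t+2}=0$, so the upper total remains correct.

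Away from branchings, the ratio of label to mass is a weighted average of earlier ratios. It suffices to bound this ratio at initial states and on branches. The labels below are continuous affine functions of the sequence $(\ell_t)$, given by finite sums or uniformly convergent series. This provides the continuity in (b).

Fix a power of two $s\ge16$. Our lower anchors have mass $q\in[1/2-3/s,1/2]$. For large $s$, condition (c) holds and $\mu/q$ is close to $2\mu$. Taking $\tau$ small then keeps all predictions in $\mathcal N$.

Below, constants in $O(\cdot)$ depend only on $s$. We choose a small mass $\kappa$ after $s$, and then a small length $\delta$. The symbols $\mathsf U(e)$ and $\mathsf L(e)$ denote the steps $(+,e\delta)$ and $(-,e\delta)$. *Site* $i$ means position $i\delta$.

## Appendix C. Proof of Theorem 2

**Step 1: the schedule.** Put $A=1/(2s)$ and $r=\kappa\delta^3$. There are $K\le\delta^{-2}$ periods, with $K$ chosen in Step 3. Period $k=0,\dots,K-1$ consists of
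$$
\mathsf L(1),\quad\mathsf L(s+1),\quad\mathsf L(-s-2+\gamma_k),\quad\mathsf U(-1),\quad\mathsf U(-s),\quad\mathsf U(s+1-\chi_k).
$$
The switches $\chi_k\in\{0,1\}$ are also chosen in Step 3, with $\chi_{-1}=0$. Define
$$
g_k=A\chi_k+\kappa/K,\qquad\nu_k=\kappa\delta g_k,\qquad q_k=\tfrac12-\tfrac2s-\sum_{i\le k}\nu_i,\qquad\gamma_k=g_k/q_k .
$$
Append one step $\mathsf L(1)$, followed by $\mathsf U(0),\mathsf L(0)$ repeated forever. In these appended steps, no path changes side unless forced. There are then finitely many paths.

An upper anchor of mass $A$ starts at position $3$. The lower anchor has mass $q_{K-1}$. For each $k$, a small cell of mass $\nu_k$ starts at site $-(s+2+\sum_{i<k}\gamma_i)$. It first reaches zero at the second step of period $k$.

At the start of period $k$, everything other than the anchors and the cells yet to arrive lies on the lower side at sites $0,-1,\dots,-s$, except for an amount $w_k$ at site $s+1-\chi_{k-1}$. The routes during the period are as follows.

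| Starting site | Route |
|---|---|
| $0$ | Branches at $\mathsf U(-1)$. An amount $j_k$ takes side $+$ and ends at $-s$. The rest ends at $0$. |
| $-1$ | Branches at $\mathsf L(1)$. An amount $u_k$ takes side $-$, moves to $s+1$, and lands on $0$ at $\mathsf U(-s)$. The rest ends at $-1$. |
| $-i$, for $2\le i\le s$ | Crosses up at $\mathsf L(s+1)$ and down at $\mathsf U(-s)$, ending at $1-i$. |
| $s+1-\chi_{k-1}$ | Lands on $-\chi_{k-1}$ at $\mathsf U(-s)$. |
| $-s-2$ (cell $k$) | Lands on $0$ at $\mathsf L(s+1)$, takes side $+$, and ends at $-1$. |

There is a third branching at $\mathsf U(-s)$. Of the amount landing on zero, $w_{k+1}$ takes side $+$ and the rest takes side $-$.

Let $c_k$ be the amount crossing upward at $\mathsf L(s+1)$, and $c_k'$ the amount crossing downward at $\mathsf U(-s)$. Let $I_k$ be the sum, over $1\le i\le s$, of $i$ times the amount at site $-i$ at the start of period $k$. Every flow along these routes, signed or not, satisfies
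$$
c_k=u_k+\nu_k+\sum_{i=1}^{s-1}j_{k-i},\qquad c_k'=c_k-\nu_k+j_k+w_k-w_{k+1}, \tag{9}
$$
where $j_{-1},\dots,j_{1-s}$ are the initial amounts at sites $-s,\dots,-2$. The table also gives $I_{k+1}-I_k=sj_k-c_k+2\nu_k+\chi_{k-1}w_k$. Substituting (9),
$$
I_{k+1}-I_k=sc_k'-(s+1)c_k+(s+2)\nu_k+s(w_{k+1}-w_k)+\chi_{k-1}w_k. \tag{10}
$$

**Step 2: the masses.** We construct the periods inductively under the hypothesis
$$
\delta\sum_{i\le k}\chi_i\le1, \tag{11}
$$
which Step 3 verifies. It implies $\sum_{i\le k}\nu_i\le\kappa$.

Set $w_k=\kappa$. Initially, put mass $1/\{s(s+1)\}$ at each of the sites $-2,\dots,-s$, mass $1/4$ at site $-1$, and the remaining mass at site $0$. We take $M_1=0$, which will be arranged by positioning the lower anchor. Choose $c_k$ and $c_k'$ so that $M_{6k+4}=M_{6k+7}=0$. Adding the increments $p_te_t-\sigma_tr_t$ of $M_t$ shows that
$$
(s+1)c_k=1-g_k+O(r_{6k}/\delta),\qquad sc_k'=1-(A+\kappa)\chi_k+O(r_{6k}/\delta).
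$$
Equation (9) now determines $j_k$ and $u_k$, and gives
$$
j_k=\frac{1-A\chi_k}{s(s+1)}+O(\kappa),\qquad\frac1{2s(s+1)}-O(\kappa)\le u_k\le\frac1s .
$$
By (10),
$$
I_{k+1}-I_k=\kappa(\chi_{k-1}-\chi_k)+\kappa/K+(s+2)\nu_k+O(r_{6k}/\delta),
$$
so $I_k=I_0+O(\kappa)$. The mass at site $-1$ is therefore within $O(\kappa)$ of $[1/4,\,1/4+A/2]$. By subtraction, the mass at site $0$ is at least $1/4-O(\kappa)$. For small $\kappa$, the mass flow is well defined and every branch has mass at least $\kappa$.

Condition (a) holds at the first and fourth steps of a period because $M_{t+1}=0$. It holds at the second and fifth because $M_t=0$ and $p_t<1/2$. At the two expansions, $|M_{t+1}|=(1-p_t)|d_{t+1}|$, so (a) reads
$$
\sqrt{1-p_t}\,|d_{t+1}|<\sqrt{p_t}\,|d_t|.
$$
This follows from $p_t\ge A$, $|e_t|\ge s|e_{t+1}|$ and $s\sqrt A>2$. All six steps also satisfy
$$
p_t|d_t|\ge\delta/3. \tag{12}
$$

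**Step 3: the switches.** Let $\bar\ell_t=\mathbb Ex_t^++a_t$. This quantity depends only on the masses and steps already constructed. It involves neither $P$ nor the positions of the lower anchor and the waiting cells. By (7), $|\ell_t-\bar\ell_t|\le4sr_t$. Set
$$
\bar c_k=\bar\ell_{6k+2}-\bar\ell_{6k+1},\qquad\bar c_k'=\bar\ell_{6k+4}-\bar\ell_{6k+5},\qquad\bar w_{k+1}=\bar\ell_{6k+5}.
$$
Both $\bar c_k$ and $\bar c_k'$ are $O(\delta)$. We also need their signs.

The step $\mathsf L(s+1)$ does not decrease $\mathbb Ex_t^+$, so $\bar c_k\ge M_{6k+2}-M_{6k+3}>0$. The step $\mathsf U(-s)$ decreases $\mathbb Ex_t^+$ by at most $p_t|d_t|$, so $\bar c_k'\le-p_{6k+5}d_{6k+5}<0$. Hence, for some $C_3=C_3(s)\ge1$,
$$
-C_3\delta\le s\bar c_k'-(s+1)\bar c_k\le0.
$$
Under (11), the upper anchor stays within $O(\delta)$ of $[2,3]$, so $A\le\bar w_{k+1}\le1$.

Define $Q_0=0$ and
$$
\chi_k=\mathbf 1\{Q_k<0\},\qquad Q_{k+1}=Q_k+\chi_k\bar w_{k+1}+s\bar c_k'-(s+1)\bar c_k .
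$$
Induction gives $-C_3\delta\le Q_k\le1$, and hence $A\sum_{i<k}\chi_i\le1+C_3k\delta$. Take $K=\lfloor A/(2C_3\delta^2)\rfloor$. For small $\delta$ and $k<K$,
$$
\delta\sum_{i\le k}\chi_i\le\delta+\delta/A+1/2\le1.
$$
This closes the induction on (11).

Now position the lower anchor so that $M_1=0$. With $q=q_{K-1}$, it starts at $-3A/q+O(\kappa+\delta)$ and rises by at most $A/q+O(\kappa+\delta)$. It therefore stays negative.

**Step 4: the labels.** Tildes denote amounts in the label flow. Give the cells labels $\tilde\nu_0=0$ and $\tilde\nu_k=\ell_{6k+2}-\ell_{6k-4}$ for $k\ge1$. Give the lower anchor label $-\ell_{6K-4}$, and set $\tilde w_0=\ell_0$. The initial label at site $0$ makes the total zero, and all other initial labels vanish.

At time $6k+2$, the lower side consists of its anchor and the cells with index above $k$. Their labels sum to $-\ell_{6k+2}$, as required. Every other step in a period is a branching or an expansion. By Section B.3, the upper total is $\ell_t$ for all $t<6K$.

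Compare the lower side after the lower expansions of periods $k-1$ and $k$. Cell $k$ has left, and the remaining mass $q_k$ has risen by $\gamma_k\delta$. The first expression in (8) gives
$$
\tilde\nu_k=-(s+2)\delta\nu_k-\delta g_k+O(r)=O(\delta g_k),
$$
because $\delta g_k\ge\kappa\delta/K\ge r$. Thus $\tilde\nu_k=O(\nu_k/\kappa)$ and $\sum_k|\tilde\nu_k|=O(1)$.

The labels $\tilde c_k,\tilde c_k',\tilde w_{k+1}$ differ from their barred versions by $O(r_{6k})$. By (9), $\tilde j_k$ and $\tilde u_k$ are $O(1)$. Summing (10) gives $\tilde I_k=Q_k+O(1)=O(1)$. This bounds the label at site $-1$, and the zero total then bounds the label at site $0$. Every branch label is therefore $O(1)$. Condition (b) holds with $C=O(1/\kappa)$, uniformly in $\delta$.

Apply Lemma 2 with $n=6K$ and with $\tau$ independent of $\delta$. For $\delta=4\alpha/\tau$, (12) shows that the unnormalized violation exceeds $\alpha$ in each of $6K=\Omega(\alpha^{-2})$ rounds. The normalized violation is at least as large. $\blacksquare$

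## Appendix D. Proof of Theorem 3

Two anchors will repeatedly move apart by a fixed distance and return, using shorter steps each time.

**Step 1: the schedule and masses.** In this appendix, put $A=1/2-1/s$ and $\beta=A/(s+1)$. Each anchor has mass $A$, and they start near $\pm1$. Stage $j\ge0$ uses the unit $\delta=\delta_j=s^{-j-j_0}$, with $j_0$ large. Put $N=1/\delta_j$ and $r=\kappa\delta_0$, so that $r_t\le\kappa\delta_j$ throughout stage $j$.

We describe even stages; odd stages are their mirror images. A stage starts in the following configuration:

- The anchor positions sum to $-s\delta/(s+1)$.
- Site $s$ has mass $\beta+O(\kappa)$, with the exact value that makes the mean $M$ vanish after the first step.
- State $(0,-)$ has mass $\kappa$, and the remaining mass is at $(0,+)$.

Define the blocks
$$
\mathsf H^+=\mathsf U(0)\,\mathsf U(-s)\,\mathsf U(s+1),\qquad\mathsf H^-=\mathsf L(0)\,\mathsf L(s)\,\mathsf L(-s-1).
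$$
The *outward phase* is $(\mathsf H^+\mathsf H^-)^N\,\mathsf H^+\,\mathsf L(0)$, read from left to right.

At the first step of $\mathsf H^+$, an amount $\vartheta$ at zero keeps side $+$, and the rest takes side $-$. The second step sends $\vartheta$ to site $-s$ and brings the mass at site $s$ to zero. Of this arriving mass, a *layer* of mass $2s\kappa\delta$ keeps side $+$, and the rest takes side $-$. The third step moves the layer to site $s+1$. The rules for $\mathsf H^-$ are reflected.

Each block moves one anchor, and the earlier layers on its side, outward by one site. The layers thus form two stacks of consecutive sites, with total mass $O(\kappa)$. Apart from $O(1)$ layers, the stacks are mirror images. Their combined contribution to the mean is $O(\kappa\delta)$.

Choose $\vartheta$ so that $M$ vanishes after the zero-length step following the block. The anchors contribute $\beta\delta$ to the mean after $\mathsf H^+$, and $-s\beta\delta$ after $\mathsf H^-$. Hence $\vartheta=\beta/s+O(\kappa)$ in $\mathsf H^+$, and $\vartheta=\beta+O(\kappa)$ in $\mathsf H^-$. The other branch of the first step has mass $2/s-A/s+O(\kappa)$. At the final $\mathsf L(0)$, let exactly $2\kappa$ keep side $-$ at zero.

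The stacks now occupy sites $s+1,\dots,s+N+1$ and $-s-1,\dots,-s-N$. The *return phase* consists of pairs $\mathsf L(h)\,\mathsf U(-h)$. It uses $h=s$ for $N/s+2$ pairs, followed by
$$
h=s/2,\ s/4,\ \dots,\ 2,\ 1,\ 1 .
$$
At each of these steps except the last $\mathsf L(1)$, exactly $\kappa$ of the mass landing on zero takes side $-$.

The pairs with $h=s$ bring all mass other than the anchors into sites $[-s,0]$. Each later pair maps $[-2h,0]$ into $[-h,0]$. At least $2\kappa$ lands on zero at every step, for the following reasons.

- At $\mathsf U(-h)$, the mass $2\kappa$ that left $(0,-)$ in the preceding step returns.
- At the first $\mathsf L(s)$, mass $\beta/s+O(\kappa)$ arrives.
- At each later $\mathsf L(s)$, and at the last $\mathsf L(1)$, mass $2/s-O(\kappa)$ arrives.
- At an $\mathsf L(h)$ following $\mathsf U(-2h)$, all earlier return shifts were multiples of $2h$. The layers whose sites were congruent to $h$ modulo $2h$ are now at $-h$. There are at least $N/s$ of them, with total mass at least $2\kappa$.

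Choose the split at the last $\mathsf L(1)$ so that $M$ vanishes after the first step of the next stage. This requires total mass $\beta+O(\kappa)$ at $(0,+)$, which the last step sends to $-\delta_j=-s\delta_{j+1}$. The anchor positions then sum to $\delta_j/(s+1)=s\delta_{j+1}/(s+1)$. This is the reflected starting configuration for the next stage.

For small $\kappa$, every branch other than a new layer has mass at least $\kappa$. Over a full stage, each anchor has net displacement at most $3s\delta_j$ in absolute value. For large $j_0$, the anchors stay away from zero, and their positions at the starts of stages converge to limits $x_\pm^\infty$.

**Step 2: condition (a).** Every zero-length step has $M_{t+1}=0$ and $d_t\ne0$. At the second step of a block, $M_t=0$ and
$$
p_t=A+\beta+\beta/s+O(\kappa)=A(1+1/s)+O(\kappa)<1/2 .
$$
At an expansion, $|M_{t+1}|=r_{t+1}\le\kappa\delta$, while $p_t\in[A,1-A]$ and $|d_t|\ge s\delta$. This proves (a) in the outward phase.

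After a return step of length $h\delta$, all but $O(\kappa)$ of the non-anchor mass is at site $0$ or $-h$. The remainder contributes $O(\kappa\delta)$ to the mean, since the two stacks still nearly cancel. The anchors contribute $(\beta+Ah)\delta$ after $\mathsf L(h)$ and $\beta\delta$ after $\mathsf U(-h)$. As $2/s\le A$,
$$
|M_{t+1}|\le\{(A+\beta)h+O(\kappa)\}\delta .
$$
Condition (a) follows from $p_t\in[A,1-A]$ and
$$
(A+\beta)^2=A^2\frac{(s+2)^2}{(s+1)^2}<A^2\frac{s+2}{s-2}=A(1-A).
$$

**Step 3: labels of anchors and layers.** Give the anchors labels $Ax_\pm^\infty$. Every step is a branching or an expansion, so Section B.3 determines the label flow once the three other initial labels are specified. Since $M_t=O(\delta)$, (8) gives
$$
\ell_t=\mathbb Ex_t^++O(\delta)=\mathbb Ex_t^-+O(\delta). \tag{13}
$$

Let $t_k$ be the time of the $k$th upper expansion of a stage. The upper side then consists of its anchor and the first $k$ layers, so their labels sum to $\ell_{t_k}$. The first layer has label $\ell_{t_1}-Ax_+^\infty$, and layer $k>1$ has label $\ell_{t_k}-\ell_{t_{k-1}}$. By (13), these labels are $O(\delta)$. The same holds for lower layers.

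Call a layer *stacked* from its first expansion until it next reaches or crosses zero. Call the anchors and stacked layers *outer*, and everything else *inner*. Layers leave a stack in the reverse order of their arrival.

Suppose exactly $k\ge1$ upper layers are stacked at time $t$. They and their anchor are within $O(\delta)$ of their positions at time $t_k$, and all inner positions are $O(\delta)$. By (13), their total label $\ell_{t_k}$ equals $\ell_t+O(\delta)$. The same conclusion holds for $k=0$, when the anchor is within $O(\delta)$ of $x_+^\infty$. The lower side is analogous. Thus the net inner label on each side is always $O(\delta)$.

**Step 4: the inner labels.** Let $W_t$ be the sum of position times label over the inner part. A step changes $W_t$ by $e_t$ times the inner label on the moving side, plus terms for the $O(1)$ layers that join or leave a stack. Each such layer has position and label $O(\delta)$. Hence
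$$
W_{t+1}-W_t=O(\delta_j^2)\quad\text{in stage }j.
$$
These increments are determined by $(\ell_t)$ and the anchor labels. They do not depend on the individual inner labels. Stage $j$ has $O(1/\delta_j)$ steps, so the increments are absolutely summable, uniformly in $P$.

Choose the three initial inner labels so that the total label is zero, the upper total is $\ell_0$, and $W_0$ is minus the sum of all these increments. Then, throughout stage $j$,
$$
W_t=O\Big(\sum_{i\ge j}\delta_i\Big)=O(\delta_j). \tag{14}
$$

Let $V_t$ be the total absolute label at time $t$. The outer contribution is $O(1)$. Before each $\mathsf H^+$, the only inner states are site $s$ and $(0,\pm)$. Equation (14) bounds the label at site $s$, and the two side totals bound the others. Thus $V_t=O(1)$ at these times.

After each $\mathsf U(-s)$ of the return phase, the inner sites are $-s,\dots,0$. Sites strictly between $-s$ and $0$ contain only layers that have not branched since their creation, so their total absolute label is $O(1)$. Equation (14) then bounds the label at site $-s$, and again $V_t=O(1)$.

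Every time is at most $O(1)$ steps after one of these times or its analogue in an odd stage. At a branching, each branch label is at most $V_t+|\ell_{t+1}|$ in absolute value, so $V_{t+1}\le3V_t+2|\ell_{t+1}|$. All branch labels are therefore $O(1)$.

New layers have mass $2s\kappa\delta$ and label $O(\delta)$. All other branches and initial states have mass at least $\kappa$. Condition (b) holds with $C=O(1/\kappa)$.

**Step 5: conclusion.** Apply Lemma 2 with $n=\infty$. Each outward phase moves both anchors by $1+O(\delta_j)$, and each return phase brings them back to within $O(\delta_j)$ of $x_\pm^\infty$. On each anchor, $f_t$ is constant and has two subsequential limits at distance $\tau$. The anchors have total probability $2A\ge7/8$. This proves the stated oscillation and excludes convergence in probability. Testing against the indicator of the upper anchor excludes weak convergence. $\blacksquare$
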